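\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{thmproof}[1]{\par\medskip\noindent\textit{Proof of #1: }}{\hfill$\square$\par\medskip}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Regularized Equilibria of Continuous-Time Mean Field Games\\ Need Not Have a Zero-Temperature Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy regularization replaces a mean field game (MFG) by a family of smoother problems indexed by a temperature. In finite games, following the regularized equilibria to zero temperature selects a Nash equilibrium. We ask which equilibrium is selected in continuous-time MFGs with finitely many states and actions, and show that in general none is. On an open set of games with three states and two actions, every branch of regularized equilibria accumulates at uncountably many Nash equilibria. Uniqueness does not restore convergence. In one fixed game with constant rates and linear rewards, the regularized equilibrium is always unique, yet every compact connected subset of $\R^k$ occurs as its limit set, up to an affine embedding, for a suitable initial distribution. Convergence can also fail when the rewards do not depend on the action.
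\end{abstract}

\section{Introduction}
Entropy regularization is used both to compute equilibria and to choose among them. In a generic finite game, the logit equilibria contain a path that leads from the uniform strategy to a single Nash equilibrium (NE) as the temperature vanishes \cite{mp}, and this path can be followed numerically \cite{turocy}. For mean field games (MFGs), regularized equilibria (RE) were studied in discrete time in \cite{cui,eich25}. Eich, Fabian, Cui and Koeppl \cite{eich26} extended them to agents who control continuous-time Markov chains. They prove existence at all temperatures and uniqueness at high ones, and they use RE at low temperature as approximations of NE.

The exploitability of an RE does tend to zero with the temperature. This leaves open \emph{which} NE is being approximated. Recent vanishing-entropy results for other continuous-time MFGs give convergence along subsequences or under additional structure \cite{ddfx,bwyz,lwy}. To our knowledge, it has not been asked whether a branch of RE converges in the model of \cite{eich26}. With polynomial data, every time discretization has a convergent branch (Proposition~\ref{prop:discrete}), so one would expect a positive answer, at least for generic games. We show that the answer is negative.

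Zero-temperature limits are known to fail for specially constructed Gibbs measures \cite{ch,gst} and, by recent work, for entropic optimal transport \cite{gwozdz}. Closest to our mechanism is the literature on nonsmooth ODEs. There, regularized solutions can spiral out of a singular set, and the limit can depend on the sequence of regularization parameters; see \cite{dm} and, for exits from sliding motion, \cite{de,gh}. We borrow this idea. Those works treat initial value problems, whereas an RE solves a forward-backward system that may have many solutions. We control all of these solutions, under arbitrary small perturbations of the game.
Our contributions are the following:
\begin{itemize}
\item We construct an open set of games, already with three states and two actions, in which no branch of RE converges and there are uncountably many NE;
\item We determine all finite-dimensional limit sets of unique RE, and realize those of a given dimension in a single game;
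\item We show that unique RE can fail to converge even with constant rates and action-independent rewards.
\end{itemize}

\section{Branches of Equilibria in Continuous Time}
We first recall the model and the equilibria of \cite{eich26}. We then define branches and their limit sets, and record what standard arguments say about them. All proofs are in the appendix.

\textit{Notation: $\mathcal P(\X)$ is the probability simplex over $\X$, $\|\cdot\|$ is the $L_1$ norm, and $[n]=\{1,\dots,n\}$. Functions of time are compared uniformly. A continuum is a nonempty compact connected set.}

\subsection{Mean Field Game}
Fix finite sets $\X$ of states and $\U$ of actions, and a horizon $T>0$. A game consists of jump rates $\Lambda(x,x',u,\nu)$, running rewards $r(x,u,\nu)$, terminal rewards $q(x)$ and an initial distribution $\mu_0$. Here $\nu\in\mathcal P(\X)$ is the current mean field. The rates are nonnegative for $x'\ne x$ and sum to zero over $x'$. We call them \emph{constant} if they do not depend on $\nu$. The standing assumption is that of \cite{eich26}.

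\begin{assumption}
Both $\Lambda$ and $r$ are Lipschitz in $\nu$.
\end{assumption}

The distance between two games is the largest of the sup norms and Lipschitz constants of the differences of their data $(\Lambda,r,q,\mu_0)$. A measurable policy $\pi_t(u\mid x)$ induces the mean field $\mu=\Gamma_{\mathcal M}(\pi)$ through
\begin{equation}\label{eq:master}
\dot\mu_t(x')=\sum_{x,u}\mu_t(x)\,\pi_t(u\mid x)\,\Lambda(x,x',u,\mu_t).
\end{equation}

\subsection{Equilibria and their limit sets}
\paragraph{Nash and regularized equilibria.}
Let $J(\hat\pi,\pi)$ be the expected total reward of an agent who plays $\hat\pi$ against $\Gamma_{\mathcal M}(\pi)$. A policy $\pi$ is an NE if it maximizes $J(\cdot,\pi)$. Adding $\alpha>0$ times the entropy of the policy to the running reward leads to
\begin{gather}
-\dot V_t(x)=\alpha\log\sum_u e^{Q_t(x,u)/\alpha},\qquad V_T=q,\label{eq:hjb}\\
Q_t(x,u)=r(x,u,\mu_t)+\sum_{x'}\Lambda(x,x',u,\mu_t)V_t(x'),\qquad
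\pi_t(u\mid x)\propto e^{Q_t(x,u)/\alpha}.\label{eq:soft}
\end{gather}
An RE at temperature $\alpha$ is a solution of \eqref{eq:master}--\eqref{eq:soft}. It is determined by its mean field. The fixed-point iteration (FPI) of \cite{eich26} updates a policy by solving these equations in turn.

\paragraph{Branches.}
RE need not be unique at low temperature, and a path of RE may fold back in $\alpha$. We therefore ask only that a branch be connected.

\begin{definition}[Branch and limit set]
Let $\mathcal E$ be the set of pairs $(\alpha,\mu)$ such that $\mu$ is the mean field of an RE at temperature $\alpha>0$. A branch is a connected set $\mathcal B\subseteq\mathcal E$ on which $\inf\alpha=0$. Its limit set $\mathcal L(\mathcal B)$ consists of all limits of sequences $\mu^n$ with $(\alpha_n,\mu^n)\in\mathcal B$ and $\alpha_n\to0$. The branch converges if $\mathcal L(\mathcal B)$ is a single point.
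\end{definition}

\begin{proposition}\label{prop:basic}
Every game has a branch. Every limit set is nonempty and consists of mean fields of NE. If the RE is unique at each temperature, then all branches have the same limit set, and it is a continuum.
\end{proposition}

In discrete time, a familiar o-minimality argument gives more.

\begin{proposition}\label{prop:discrete}
Consider a discrete-time MFG with finitely many states, actions and time steps, whose transition probabilities and rewards are polynomial in the mean field. It has a curve of RE that is continuous on some interval $0<\alpha<\alpha_0$ and converges as $\alpha\to0$.
\end{proposition}

\section{Mean Field Equilibria at Vanishing Temperature}
We now show that Proposition~\ref{prop:discrete} has no continuous-time counterpart. We consider three hypotheses that might be expected to restore it: genericity, uniqueness and separability.

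\paragraph{Generic games.}
In our main result, the failure survives all small changes of the rates, the rewards and the initial distribution.

\begin{theorem}\label{thm:open}
Let $|\X|\ge3$, $|\U|\ge2$ and $T>0$. There is a nonempty open set of games in which the limit set of every branch contains mean fields with uncountably many different terminal distributions. This open set contains games with constant rates and affine rewards.
\end{theorem}

The proof also gives the speed of the oscillation. A planar image of $\mu_T$ stays away from the origin, and the number of turns it makes around the origin down to temperature $\alpha$ is of exact order $\log(1/\alpha)$.

\begin{corollary}
Each game in this open set has uncountably many NE with distinct terminal distributions. Along any continuous path of RE on which $\alpha\to0$, the terminal distribution has no limit, and so traces a curve of infinite length.
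\end{corollary}

Games with constant rates and affine rewards form a finite-dimensional family, in which the open set has positive Lebesgue measure. Hence neither the generic finiteness of NE \cite{harsanyi} nor the generic existence of a limiting logit equilibrium \cite{mp} carries over from finite games.

\paragraph{Games with unique RE.}
For unique RE, Proposition~\ref{prop:basic} says that the limit set is a continuum. For finite-dimensional sets this is the only restriction, up to affine equivalence.

\begin{theorem}\label{thm:universal}
For every $k\in\mathbb N$ there are finite sets $\X,\U$, constant jump rates in $\{0,1,2\}$, and rewards linear in $\nu$ with integer coefficients, such that the following hold for $q=0$ and every $T>0$.
\begin{enumerate}
\item[(a)] For every $\mu_0$ and every $\alpha>0$, the RE is unique, and FPI converges to it from every initial policy.
\item[(b)] For every continuum $K\subset\R^k$, there is a $\mu_0$ for which the limit set is the image of $K$ under an injective affine map.
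\end{enumerate}
\end{theorem}

Thus the initial distribution alone can make the limit set a circle, a solid cube or a Sierpi\'nski carpet, while FPI converges at every temperature.

\paragraph{Separable games.}
In the games above, the mean field directly changes the reward for taking an action. In separable models, such as the Left-Right problem of \cite{eich26}, it affects decisions only through the value function. This does not guarantee convergence either.

\begin{theorem}\label{thm:separable}
For every $T>0$ there is a game with nine states, two actions, constant rates, $q=0$ and polynomial action-independent rewards $r(x,\nu)$, whose RE is unique at every temperature and whose mean field has no limit as $\alpha\to0$.
\end{theorem}

\section{Examples}
Each theorem rests on one construction: (i) a spiral game, (ii) a programmable game, and (iii) a relay game. We describe them informally here. Their data are listed in Appendix~\ref{app:systems}.

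First, the spiral game has actions $\pm1$. The mean action in state $x$ is $\tanh(y_x/\alpha)$, where $2y_x$ is the difference of the two action values. During the first half of the horizon, the population pushes $(y_1,y_2)$ to a distance of exact order $\alpha$ from the origin. It does so for all nearby games, which is the source of robustness. Near the midpoint, the approaching horizon makes the agents in state $3$ switch actions. The drift changes, and $(y_1,y_2)$ spirals outward. Each turn multiplies the radius by roughly a constant, so the number of turns made by time $T$ is of order $\log(1/\alpha)$.

Next, in the programmable game, agents drain from source states into absorbing sinks, and the source masses encode the coefficients of a polynomial ODE. The RE runs this ODE for a time of order $1/\alpha$, and the sinks record its time average. The correspondence between time and inverse temperature is familiar from the replicator dynamics \cite{hsv}, into which polynomial ODEs have also been embedded \cite{afp}. We combine it with the universal ODE of Bournez and Pouly \cite{bp}.

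Finally, in the relay game the reward is an exact time derivative along the population flow. The backward equation can then be integrated, which leaves a smoothed third-order relay equation. Relay systems of this order are classically unstable \cite{anosov}. We show that the solution escapes from zero, and that a limit would need both finitely and infinitely many sign changes.

\section{Conclusion and Discussion}
Low-temperature RE are close to the set of NE, as Proposition~\ref{prop:basic} confirms, but they need not single out one of its elements. On an open set of continuous-time games, the predicted population keeps moving by a fixed amount along every branch, however low the temperature already is. Small exploitability is therefore no evidence that an annealing scheme has settled. A fixed time grid can conceal this, since Proposition~\ref{prop:discrete} applies to the Euler discretizations of our polynomial examples.

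Theorem~\ref{thm:open} does not assert uniqueness of the RE, and Theorems~\ref{thm:universal} and~\ref{thm:separable} do not assert robustness. We do not know whether convergence can fail with two states, or on a relatively open set of separable games.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proofs}
Auxiliary symbols are local to the construction in which they appear.

\begin{thmproof}{Proposition~\ref{prop:basic}}
All mean fields lie in the compact convex set $\mathcal C$ of flows in $\mathcal P(\X)$ that start at $\mu_0$ and have Lipschitz constant at most $2\sup|\Lambda|$. Solving \eqref{eq:hjb}, \eqref{eq:soft} and then \eqref{eq:master} defines a map $\Psi_\alpha\colon\mathcal C\to\mathcal C$, jointly continuous in $(\alpha,\mu)$, whose fixed points form $\mathcal E$. Fix $\bar\alpha>1$ at which the RE is unique \cite[Cor.~1]{eich26}. By Browder's theorem \cite{browder}, a continuous family of self-maps of a compact convex subset of a Banach space, indexed by a compact interval, has a connected set of fixed points that projects onto the interval. The sets obtained for $[1/n,\bar\alpha]$ share a point, so their union is a branch.

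Limit sets are nonempty by compactness. Let $\alpha_n\to0$ and $\mu^n\to\mu$. Along a subsequence the policies $\pi^n$ converge weakly-$*$ in $L^\infty$ to a policy $\pi$. The integral form of \eqref{eq:master} gives $\mu=\Gamma_{\mathcal M}(\pi)$, and likewise $J(\pi^n,\pi^n)\to J(\pi,\pi)$. For fixed $\hat\pi$, Gr\"onwall's inequality gives $J(\hat\pi,\pi^n)\to J(\hat\pi,\pi)$. Since $J(\hat\pi,\pi^n)\le J(\pi^n,\pi^n)+\alpha_nT\log|\U|$, the policy $\pi$ is an NE.

If the RE is unique, then $\alpha\mapsto\mu^\alpha$ has a closed graph and values in $\mathcal C$, so it is continuous. Every limit set then equals the nested intersection of the continua $\overline{\{\mu^\alpha:\alpha\le a\}}$, $a>0$.
\end{thmproof}

\begin{thmproof}{Proposition~\ref{prop:discrete}}
RE exist at every temperature \cite{cui}. They solve finitely many equations built from polynomials, quotients, $\exp$ and $\log$. The set of pairs $(\alpha,\pi)$ is therefore definable in the real exponential field, which is o-minimal \cite{wilkie}. Definable choice gives a definable selection $\alpha\mapsto\pi^\alpha$. By the monotonicity theorem, its coordinates are continuous and monotone near $0$ \cite[Chs.~3 and~6]{vdd}. They are bounded, so they converge.
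\end{thmproof}

For Theorem~\ref{thm:open} we use a lemma on differential inequalities. Its error term is an arbitrary small function of time, so it can absorb the dependence on the backward equation. Put
\[
A=\begin{pmatrix}1/2&-1\\1&-1/10\end{pmatrix},
\]
and measure angles in full turns.

\begin{lemma}\label{lem:spiral}
There are positive constants $m,h,\delta,\kappa,c,C$ and $\alpha_0<1$ with the following property. Let $\alpha\le\alpha_0$, let $y_1,y_2,y_3$ be Lipschitz on $[0,2]$, and put $y=(y_1,y_2)$ and $s_i=\tanh(y_i/\alpha)$. Suppose that $\|y(0)-(h,0)\|\le\delta$, that $y_3(t_*)=0$ for some $t_*\in[\frac34,\frac54]$, and that almost everywhere
\[
\Big\|\dot y-A\big(s_1-\tfrac m2(1-s_3),\ s_2\big)^{\!\top}\Big\|\le\delta,\qquad \dot y_3\ge\kappa .
\]
Then $y$ never vanishes and $\|y(2)\|\ge c$. Moreover, the continuous argument $\theta(t)$ of $y(t)$ with $|\theta(0)|<\frac14$ satisfies
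\begin{equation}\label{eq:winding}
c\log(1/\alpha)\le\theta(2)\le C\log(1/\alpha).
\end{equation}
\end{lemma}

\begin{thmproof}{Lemma~\ref{lem:spiral}}
We fix the constants and then treat the times before and after $t_*$.

\paragraph{Constants.}
For $z\in\R^2$ and $s=(\tanh z_1,\tanh z_2)$, let
\[
W(z)=\log\cosh z_1+\log\cosh z_2-\tfrac13s_1s_2 .
\]
Then $|W(z)-\|z\||\le2$ and $|\partial_iW|\le\frac43$. Also $\nabla W\cdot As$ equals
\[
\Phi(s)=\tfrac12s_1^2-\tfrac1{10}s_2^2+\tfrac13(1-s_1^2)\,s_2\big(s_2-\tfrac12s_1\big)-\tfrac13(1-s_2^2)\,s_1\big(s_1-\tfrac1{10}s_2\big).
\]
If $|s_2|=1$, then $\Phi\ge\frac12s_1^2-\frac1{10}+\frac16(1-s_1^2)\ge\frac1{15}$. If $|s_1|=1$, then $\Phi\ge\frac12-\frac1{10}s_2^2-\frac{11}{30}(1-s_2^2)\ge\frac2{15}$. By uniform continuity on $[-1,1]^2$, there is $R_0\ge10$ such that $\Phi(s)\ge\frac1{20}$ whenever $\|z\|\ge R_0$. Set
\[
R=R_0+20,\quad m=\tanh R,\quad \gamma=\tanh(R+1)-m,\quad h=\gamma/5,\quad \delta=10^{-4}h,\quad e^{-2\kappa}=\delta/2 .
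\]
Use the variables $\tau=(t-t_*)/\alpha$ and $z=y/\alpha$, with primes for $\tau$-derivatives. At all times $\|z'\|\le5$. For $|\tau|\ge1$ we have $|s_3-\sgn\tau|\le2e^{-2\kappa}$, so
\[
z'=A(s_1-m,s_2)^\top+e\quad(\tau\le-1),\qquad z'=As+e\quad(\tau\ge1),\qquad\|e\|\le2\delta .
\]

\paragraph{Capture.}
Let $\tau\le-1$ and $\zeta=z_1-10z_2$. Then
\[
z_2'=(s_1-m)-\tfrac1{10}s_2+e_2,\qquad \zeta'=-\tfrac{19}2(s_1-m)+e_1-10e_2 .
\]
We have $|e_1-10e_2|\le\gamma$, and $m-\tanh(R-1)\ge\gamma$ by concavity. Also $|s_1-m|\le2\exp(-52)$ when $z_1\ge R-4$. The following therefore hold with room to spare:
\begin{enumerate}
\item[(i)] if $z_1\ge R-4$ and $|z_2|\ge\frac1{10}$, then $|z_2|'\le-\frac1{200}$;
\item[(ii)] if $z_1\ge R+1$, then $\zeta'\le-\gamma$, and if $z_1\le R-1$, then $\zeta'\ge\gamma$.
\end{enumerate}
On the half-strip $S=\{|z_2|\le\frac1{10},\ \zeta\ge R-2\}$ we have $|z_1-\zeta|\le1$. By (i) and (ii), $z$ cannot leave $S$ while $\tau\le-1$.

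For $t\le200\delta$ we have $|y_1-h|\le1001\delta\le h/2$, so $z_1\ge R$ if $\alpha$ is small. Since $|y_2(0)|\le\delta$, (i) shows that $z\in S$ at some time $t_1\le200\delta$, and then $\zeta\le2h/\alpha$. In $S$, (ii) gives $\zeta'\le-\gamma$ whenever $\zeta\ge R+2$. Hence $\zeta\le R+2$ from time $t_1+2h/\gamma<\frac12$ until $\tau=-1$.

At $\tau=-1$ we thus have $|z_1-R|\le3$ and $|z_2|\le\frac1{10}$. The speed bound gives $\|z-(R,0)\|\le14$ for $|\tau|\le1$. In particular $z_1>0$, and so $|\theta|<\frac14$, from $t=0$ until $\tau=1$.

\paragraph{Escape.}
Let $\tau\ge1$. As long as $\|z\|\ge R_0$, we have $W(z)'\ge\frac1{20}-\frac83\delta\ge\frac1{40}$, and hence
\[
\|z(\tau)\|\ge\|z(1)\|-4+\tfrac{\tau-1}{40}\ge R_0+2+\tfrac{\tau-1}{40}.
\]
So $\|z\|$ never returns to $R_0$. Together with the speed bound, this gives $\tau/40\le\|z(\tau)\|\le(R+14)\tau$. Since $a\tanh a\ge|a|-1$,
\[
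z_1z_2'-z_2z_1'\ \ge\ z_1s_1+z_2s_2-\tfrac1{10}|z_1|-\tfrac12|z_2|-2\delta\|z\|\ \ge\ (\tfrac12-2\delta)\|z\|-2\ \ge\ \tfrac14\|z\| .
\]
The left side is at most $5\|z\|$. Thus $\theta'$ lies between two positive constant multiples of $1/\|z\|$, and therefore of $1/\tau$. The time $t=2$ corresponds to some $\tau\in[\frac3{4\alpha},\frac5{4\alpha}]$. This gives $\|y(2)\|\ge\frac3{160}$, and integration gives \eqref{eq:winding} for small $\alpha$.
\end{thmproof}

\begin{thmproof}{Theorem~\ref{thm:open}}
Multiplying $\Lambda$, $r$ and $\alpha$ by a common factor rescales time, so we may assume $T=2$. We begin with three states and two actions.

\paragraph{Every RE spirals.}
Take any game within distance $\varepsilon^2$ of the spiral game $G_\varepsilon$ of Appendix~\ref{app:systems}, and any of its RE with $\alpha\le1$. The constants in $O(\cdot)$ below do not depend on $\varepsilon$, $\alpha$, the game or the RE.

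The rates are $O(\varepsilon)$. Hence $\dot\mu=O(\varepsilon)$, $\mu_t(x)=\frac13+O(\varepsilon)$ and $\ell_x(\mu_t)=O(1)$. The running rewards are $\varrho(x)/\varepsilon+O(1)$, so $V=O(1/\varepsilon)$ because $V$ is the regularized optimal value. Therefore $Q_t(x,u)=\varrho(x)/\varepsilon+O(1)$, and \eqref{eq:hjb} yields
\begin{equation}\label{eq:V}
\varepsilon\dot V_t=-\varrho+O(\varepsilon),\qquad \varepsilon V_t=(2-t)\varrho+O(\varepsilon).
\end{equation}
Let $y_x(t)=\frac12(Q_t(x,1)-Q_t(x,-1))$. The mean action in state $x$ is $s_x=\tanh(y_x/\alpha)$, and
\[
y_x(t)=\ell_x(\mu_t)+\varepsilon\langle\hat b_x,V_t\rangle+E_x(t).
\]
The remainder $E_x$ collects the perturbation of $r$, and that of $\Lambda$ multiplied by $V$. These perturbations have sup norm and Lipschitz constant at most $\varepsilon^2$, while $V$ and $\dot V$ are $O(1/\varepsilon)$. So $E_x$ is Lipschitz, and both $E_x$ and $\dot E_x$ are $O(\varepsilon)$.

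Equation \eqref{eq:master} gives $3\dot\mu_t/\varepsilon=3\hat b_0+\sum_{x=1}^3s_x\hat b_x+O(\varepsilon)$. Combining this with \eqref{eq:V}, the pair $y=(y_1,y_2)$ satisfies
\[
\dot y=3b_0+\sum_{x=1}^3s_xb_x+(d_1,d_2)+O(\varepsilon)
=A\big(s_1-\tfrac m2(1-s_3),\ s_2\big)^{\!\top}+O(\varepsilon).
\]
In the same way,
\[
y(0)=(h,0)+O(\varepsilon),\qquad y_3(t)=2\kappa(t-1)+O(\varepsilon),\qquad \dot y_3=2\kappa+O(\varepsilon).
\]
Fix $\varepsilon$ so small that these estimates imply the hypotheses of Lemma~\ref{lem:spiral}. The lemma then applies to every RE with $\alpha\le\alpha_0$ of every game in the ball.

\paragraph{No branch converges.}
Fix such a game. Since $V_2=q$, we have $y(2)=Y(\mu_2)$ for a continuous map $Y\colon\mathcal P(\X)\to\R^2$ that does not depend on $\alpha$. The path $y$ depends continuously on $(\alpha,\mu)$ and avoids the origin. So $\Theta(\alpha,\mu)\coloneqq\theta(2)$ is continuous on $\mathcal E\cap\{\alpha\le\alpha_0\}$. By \eqref{eq:winding}, the function $\max\{\Theta-C\log(2/\alpha_0),0\}$ vanishes for $\alpha_0/2\le\alpha\le\alpha_0$. It therefore extends by zero to a continuous function on $\mathcal E$.

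On a branch $\mathcal B$ this function is unbounded by \eqref{eq:winding}. As $\mathcal B$ is connected, it takes all sufficiently large values. For each $\phi\in[0,1)$ and all large $n$, there is thus $(\alpha_n,\mu^n)\in\mathcal B$ with $\Theta=n+\phi$. The upper bound in \eqref{eq:winding} forces $\alpha_n\to0$. For a subsequential limit $\mu\in\mathcal L(\mathcal B)$, the vector $Y(\mu_2)$ has norm at least $c$ and argument $\phi$. Different values of $\phi$ give different terminal distributions.

\paragraph{More states and actions.}
Extend $G_\varepsilon$ as follows. Extra states have no initial mass, no rewards and no incoming or outgoing rates. In the states $x\in[3]$, extra actions have zero rates and reward $(\varrho(x)-1)/\varepsilon$. In any game within distance $\varepsilon^2$, the extra states carry mass $O(\varepsilon^2)$. For $x\in[3]$, the action value of an extra action is lower than those of $\pm1$ by $1/\varepsilon+O(1)$, so its probability is $O(\varepsilon)$ for $\alpha\le1$. All the estimates above remain valid.
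\end{thmproof}

For Theorem~\ref{thm:universal} we use the following result of Bournez and Pouly \cite[Thm.~1.3]{bp}. \emph{There is a fixed polynomial vector field $p$ on some $\R^d$ such that, for all continuous $f\colon\R\to\R$ and $\epsilon\colon\R\to(0,\infty)$, the equation $\dot y=p(y)$ has a solution on all of $\R$ with $|y_1(t)-f(t)|\le\epsilon(t)$ for every $t$.} We need a bounded and slow version of it.

\begin{lemma}\label{lem:ode}
For every $k$ there are $n,D_0$ such that the following holds for every continuum $K\subset\R^k$. There are a polynomial vector field $F$ on $\R^n$ of degree at most $D_0$ and an affine map $G\colon\R^n\to\R^k$ such that the solution of $w'=F(w)$, $w(0)=0$, stays in $[-\frac12,\frac12]^n$ at all times $\rho\ge0$. Moreover, as $\rho\to\infty$, the accumulation set of $g(\rho)=G(w(\rho))$ is $K$, and $\rho g'(\rho)\to0$.
\end{lemma}

\begin{thmproof}{Lemma~\ref{lem:ode}}
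Fix a base point of $K$. Since $K$ is compact and connected, for each $j$ it contains a finite $1/j$-dense sequence that starts and ends at the base point and has steps shorter than $1/j$. Concatenating the corresponding polygonal loops gives a bounded continuous curve on $[0,\infty)$ whose accumulation set is $K$. Extend it constantly to negative times, and apply the quoted theorem to each coordinate with $\epsilon(t)=1/(1+t^2)$. We obtain a polynomial system $\dot y=p(y)$ that depends only on $k$, and a global solution in which $k$ fixed coordinates, written $g$, are bounded and have accumulation set $K$.

Let $N=\deg p$, $\omega=1/(1+\langle y,y\rangle)$ and $v=\omega y$. Then $\tilde p(v,\omega)=\omega^Np(v/\omega)$ is a polynomial. The new time $\sigma=\int_0^t\omega^{-N}$ is an increasing bijection of $[0,\infty)$, and
\[
\frac{d\omega}{d\sigma}=-2\omega\langle v,\tilde p\rangle,\qquad
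\frac{dv}{d\sigma}=\omega\tilde p-2\langle v,\tilde p\rangle v,
\]
while $dg/d\sigma$ consists of $k$ coordinates of $\tilde p$. So $(\omega,v,g)$ is a bounded solution of a polynomial system.

Now put $\sigma=\log(1+\log(1+\rho))$, and add the variables $a=1/(1+\rho)$ and $b=1/(1+\log(1+\rho))$. In the time $\rho$ we have $a'=-a^2$, $b'=-ab^2$ and $\sigma'=ab$. The system stays polynomial, the solution stays bounded, and $\rho g'=O(b)\to0$. Finally, subtract the initial value from $(\omega,v,g,a,b)$ and divide by a large constant to obtain $w$. The dimension and the degree bound depend only on $k$.
\end{thmproof}

\begin{thmproof}{Theorem~\ref{thm:universal}}
Take the programmable game of Appendix~\ref{app:systems}, with $n,D_0$ from Lemma~\ref{lem:ode} and $D=D_0+2n$.

\paragraph{Uniqueness.}
The rewards do not depend on the state, $q=0$, and the rows of $\Lambda$ sum to zero. For any $\mu$, the solution of \eqref{eq:hjb} is therefore constant across states, and $Q_t(x,u)=r(u,\mu_t)$. By Gr\"onwall's inequality, one FPI step $\Gamma$ satisfies
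\[
\|\Gamma(\pi)_t-\Gamma(\tilde\pi)_t\|\le\frac C\alpha\int_0^t\|\pi_s-\tilde\pi_s\|\,ds
\]
for a constant $C$. So $\Gamma^j$ has Lipschitz constant at most $(CT/\alpha)^j/j!$, which proves (a).

\paragraph{Programming the game.}
Under the softmax policy, in every state, the signs $u_{ij}$ are independent with means $\xi_i=\tanh(Y_i(\mu_t)/\alpha)$. Let $P\colon\R^n\to\R^{n+k}$ be a polynomial of degree at most $D$. Replacing each power $\xi_i^l$ by $u_{i1}\cdots u_{il}$ gives a function $B\colon\U\to\R^{n+k}$ with mean $P(\xi)$. For small $\lambda>0$ there is a distribution $\mu_0$ on the sources with
\[
\mu_0(i,v,1)-\mu_0(i,v,-1)=\lambda B_i(v)\quad\text{for all }i,v,
\]
because surplus mass can be split equally within one such pair.

Each source empties at rate $2$ under every action. Hence the source masses and the sums $\mu_t(i,+)+\mu_t(i,-)$ do not depend on $\alpha$, and $\mu_t$ is an injective affine function of $Y(\mu_t)$. Equation \eqref{eq:master} gives $\frac d{dt}Y(\mu_t)=2\lambda e^{-2t}P(\xi)$. With $a_t=\lambda(1-e^{-2t})$, we obtain
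\[
Y(\mu^\alpha_t)=\alpha z(a_t/\alpha),\qquad\text{where}\quad z'=P(\tanh z_1,\dots,\tanh z_n),\quad z(0)=0 .
\]

\paragraph{The limit set.}
Given $K$, take $F,G,w,g$ from Lemma~\ref{lem:ode}. Choose $P_i(\xi)=F_i(\xi)\prod_{j\ne i}(1-\xi_j^2)$ for $i\in[n]$, and let the last $k$ coordinates of $P$ be $G$. The variables $\xi_i=\tanh z_i$, $i\in[n]$, then solve $\xi'=\prod_j(1-\xi_j^2)\,F(\xi)$. So $\xi(\tau)=w(\rho(\tau))$ with $\rho(0)=0$ and $(3/4)^n\le\rho'\le1$. In particular $z_1,\dots,z_n$ are bounded, and $Y_i(\mu_t^\alpha)\to0$ uniformly for $i\in[n]$.

The curve $\gamma(\tau)=g(\rho(\tau))$ is bounded, has accumulation set $K$, and satisfies $\tau\gamma'(\tau)\to0$. Hence $\gamma(a/\alpha)-\gamma(1/\alpha)\to0$ as $\alpha\to0$, for each $a>0$. By dominated convergence, the last $k$ coordinates of $Y(\mu_t^\alpha)$ are
\[
\int_0^{a_t}\gamma(a/\alpha)\,da=a_t\,\gamma(1/\alpha)+o(1),
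\]
uniformly in $t$. The limit set therefore consists exactly of the flows with $Y(\mu_t)=(0,a_t\chi)$, $\chi\in K$. This proves (b).
\end{thmproof}

\begin{thmproof}{Theorem~\ref{thm:separable}}
Take the relay game of Appendix~\ref{app:systems}.

\paragraph{Reduction to one equation.}
Consider an RE, and let $W_t=\int_t^Tf(\mu_{t'})\,dt'$. In the sinks, $V_t(j,\pm1)=\pm W_t/j+\alpha(T-t)\log2$. All three sources therefore have the same mean action $\sigma_t=\tanh(W_t/\alpha)$. Along the flow, $c=e^{-t}$ and $\dot M_j=c^j\sigma$. Use the time $s=1-e^{-t}\in[0,S]$, where $S=1-e^{-T}$, and write primes for $s$-derivatives. Differentiation gives
\[
p_0'=p_1,\qquad p_1'=p_2,\qquad p_2'=\tfrac12-\sigma .
\]
It follows that $f=-\frac d{dt}[(c-e^{-T})p_0]$, so $W_t=(S-s)p_0$. Thus $y(s)=p_0(\mu_t)$ solves
\begin{equation}\label{eq:relay}
y'''=\tfrac12-\tanh w,\qquad w=\varphi y/\alpha,\qquad\varphi=S-s,\qquad y(0)=y'(0)=y''(0)=0 .
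\end{equation}
This determines $\sigma$ and hence the RE, which exists by \cite[Thm.~1]{eich26}. If the mean fields converged as $\alpha\to0$, the solutions $y^\alpha$ would converge in $C^2$. We exclude this on $I=[0,S/2]$.

\paragraph{An energy estimate.}
Let $g(w)=\log\cosh w-w/2$ and $E=y'y''+\frac\alpha\varphi g(w)$. By \eqref{eq:relay},
\[
E'=(y'')^2-\frac\alpha{\varphi^2}\psi(w),\qquad \psi(w)=w\tanh w-\log\cosh w,
\]
where $0\le\psi(w)\le\min\{w^2/2,1\}$. On $I$ we thus have $E'\ge(y'')^2-C_0\alpha$ with $C_0=4/S^2$.

Assume $\alpha^{1/3}\le S/4$. For $0<s\le\alpha^{1/3}$, the bound $|y'''|\le\frac32$ gives $|y|\le s^3/4$ and $|w|\le\frac14$. Hence $y'''\ge\frac14$ and $y>0$ there, and $E'\ge s^2/16-y^2/(2\alpha)\ge s^2/32$. So $E>0$ on this interval, and $E(\alpha^{1/3})\ge\alpha/96$.

We claim that there is $\eta\in(0,1)$, independent of $\alpha$ and $s$, such that
\begin{equation}\label{eq:gain}
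E(s)=h^3\ge\alpha/96\ \text{ and }\ [s,s+h]\subseteq I\quad\Longrightarrow\quad\int_s^{s+h}(y'')^2\ge\eta h^3 .
\end{equation}
Otherwise, rescale a sequence of counterexamples to $v_n(\tau)=y(s+h\tau)/h^3$ on $[0,1]$, so that $v_n''\to0$ in $L^2$. With $\lambda_n(\tau)=\varphi(s+h\tau)h^3/\alpha$, we have
\[
v_n'''=\tfrac12-\tanh(\lambda_nv_n),\qquad v_n'(0)v_n''(0)+\frac{g(\lambda_n(0)v_n(0))}{\lambda_n(0)}=1 .
\]
The functions $\lambda_n$ are affine, at least $S/192$, and between $\lambda_n(0)/2$ and $\lambda_n(0)$.

Since $v_n'''$ is bounded, $v_n''\to0$ uniformly. So the average of $\tanh(\lambda_nv_n)$ over any subinterval tends to $\frac12$. In particular, no subsequence of $|\lambda_nv_n|$ tends to infinity uniformly on a subinterval. As $v_n$ differs from an affine function by $o(1)$, it must be bounded. Along a subsequence, it converges in $C^2$ to an affine function $v$. The second identity now gives
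\[
g(\lambda_n(0)v_n(0))/\lambda_n(0)\to1 .
\]
Since $|g(w)|\le\frac32|w|$, we get $v(0)\ne0$. Hence $\lambda_n$ is bounded too, and a further subsequence converges to some $\lambda$ with $\tanh(\lambda v)\equiv\frac12$. But $g<0$ at the point where $\tanh w=\frac12$, which contradicts the last display. This proves \eqref{eq:gain}.

\paragraph{Escape from zero.}
Fix $h_*>0$ with $96C_0h_*\le\eta/2$ and $h_*\sum_{i\ge0}(1+\eta/2)^{-i/3}\le S/4$. Start at $s_0=\alpha^{1/3}$, put $h_i=E(s_i)^{1/3}$, and let $s_{i+1}=s_i+h_i$ as long as $h_i\le h_*$. On such a step, the term $-C_0\alpha$ costs at most $96C_0h_i^4\le\eta h_i^3/2$. By induction and \eqref{eq:gain}, the steps lie in $I$, the energy stays positive on them, and $h_{i+1}^3\ge(1+\eta/2)h_i^3$. So $E$ exceeds $h_*^3$ at some $s_i\in I$. Afterwards $E'\ge-C_0\alpha$. For all small $\alpha$ we conclude that
\begin{equation}\label{eq:positive}
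E>0\ \text{ on }(0,S/2],\qquad E(S/2)\ge h_*^3/2 .
\end{equation}

\paragraph{Counting zeros.}
Suppose that $y^\alpha\to y^*$ in $C^2(I)$. Since $|E|\le|y'y''|+\frac32|y|$, \eqref{eq:positive} shows that $y^*(\bar s)\ne0$ for some $\bar s\in I$. At a zero of $y^\alpha$ in $(0,S/2]$ we have $y'y''=E>0$, so the zero is simple. For small $\alpha$ there is no zero at $\bar s$ or in $(0,\alpha^{1/3}]$. The number of zeros in $(0,\bar s)$ is therefore finite and locally constant in $\alpha$, hence constant for small $\alpha$. It follows that $y^*$ changes sign only finitely often in $(0,\bar s)$.

Let $a<\bar s$ be maximal with $y^*=0$ on $[0,a]$. Then $y^*$ and its first two derivatives vanish at $a$, and $y^*$ does not change sign on some interval $[a,b]$ with $b>a$. Every zero in $[a,b)$ is thus at least double. By \eqref{eq:relay}, on each component of $\{y^*\ne0\}\cap(a,b)$ the function $y^*$ is a cubic with third derivative $\frac12-\sgn y^*$. A cubic cannot have two double zeros, so every component ends at $b$. There is therefore exactly one component, and it starts at $a$ by the choice of $a$. On it,
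\[
y^*(s)=\big(\tfrac12-\sgn y^*\big)(s-a)^3/6 .
\]
The two sides have opposite signs, which is a contradiction.
\end{thmproof}

\subsection{System descriptions}\label{app:systems}
All three games have $q=0$.

\subsubsection*{1) Spiral game}
Let $\X=[3]$, $\U=\{-1,1\}$ and $T=2$, and let $\mu_0$ be uniform. Take $m,h,\kappa$ from Lemma~\ref{lem:spiral}. For $b=(b',b'')\in\R^2$, write $\hat b=(b',b'',-b'-b'')\in\R^{\X}$. Let $b_1,b_2$ be the columns of $A$, and set
\[
b_3=\tfrac m2b_1,\qquad \varrho=(0,-4\kappa/m,0),\qquad d_x=-\langle\hat b_x,\varrho\rangle\ \ (x\in[3]),\qquad b_0=-\tfrac13\big(b_3+(d_1,d_2)\big).
\]
Note that $d_3=2\kappa$. For $\varepsilon>0$, the game $G_\varepsilon$ has rates and rewards
\[
\Lambda(x,x',u)=\varepsilon\big(\lambda-3\lambda\mathbf 1_{\{x=x'\}}+\hat b_0(x')+u\,\hat b_x(x')\big),\qquad
r(x,u,\nu)=\varrho(x)/\varepsilon+u\,\ell_x(\nu),
\]
where the constant $\lambda$ is large enough to make all off-diagonal rates positive, and
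\[
\ell_1(\nu)=\frac{3\nu(1)-1}\varepsilon+2d_1+h,\qquad
\ell_2(\nu)=\frac{3\nu(2)-1}\varepsilon+2d_2,\qquad
\ell_3(\nu)=d_3 .
\]

\subsubsection*{2) Programmable game}
Given $k,n,D$, let $\U=\{-1,1\}^{n\times D}$. The states are absorbing sinks $(i,\pm)$ and sources $(i,v,\sigma)$, where $i\in[n+k]$, $v\in\U$ and $\sigma\in\{-1,1\}$. Under action $u$, an agent in $(i,v,\sigma)$ jumps to $(i,\pm)$ at rate $1\pm\sigma\mathbf 1_{\{u=v\}}$. There are no other jumps. In every state the reward is
\[
r(u,\nu)=\sum_{i=1}^n\sum_{j=1}^Du_{ij}Y_i(\nu),\qquad\text{where } Y_i(\nu)=\nu(i,+)-\nu(i,-)\ \text{ for } i\in[n+k].
\]

\subsubsection*{3) Relay game}
Let $\U=\{-1,1\}$. The states are sources $j\in[3]$, each of initial mass $\frac13$, and absorbing sinks $(j,\pm1)$. Under action $u$, an agent in $j$ jumps to $(j,u)$ at rate $j$. There are no other jumps. Define the following polynomials in $\nu$:
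\begin{gather*}
c=3\nu(1),\qquad M_j=\tfrac3j\big(\nu(j,1)-\nu(j,-1)\big),\\
p_0=\tfrac1{12}(1-c)^3-\tfrac12\big(M_3-2cM_2+c^2M_1\big),\qquad
p_1=\tfrac14(1-c)^2-M_2+cM_1,\\
p_2=\tfrac12(1-c)-M_1,\qquad f=c\,p_0-c\,(c-e^{-T})\,p_1 .
\end{gather*}
The reward is $0$ in the sources and $\pm f(\nu)/j$ in the sink $(j,\pm1)$.

\begin{thebibliography}{99}
\bibitem{mp} R. D. McKelvey and T. R. Palfrey, ``Quantal response equilibria for normal form games,'' \emph{Games Econ. Behav.}, vol.~10, 1995.
\bibitem{turocy} T. L. Turocy, ``A dynamic homotopy interpretation of the logistic quantal response equilibrium correspondence,'' \emph{Games Econ. Behav.}, vol.~51, 2005.
\bibitem{cui} K. Cui and H. Koeppl, ``Approximately solving mean field games via entropy-regularized deep reinforcement learning,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{eich25} Y. Eich, C. Fabian, K. Cui, and H. Koeppl, ``Bounded rationality equilibrium learning in mean field games,'' in \emph{Proc. AAAI}, 2025.
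\bibitem{eich26} Y. Eich, C. Fabian, K. Cui, and H. Koeppl, ``Approximately solving continuous-time mean field games with finite state spaces,'' arXiv:2602.23174, 2026.
\bibitem{ddfx} J. Dianetti, R. Dumitrescu, G. Ferrari, and R. Xu, ``Entropy regularization in mean-field games of optimal stopping,'' arXiv:2509.18821, 2025.
\bibitem{bwyz} E. Bayraktar, Z. Wang, X. Yu, and K. Zhang, ``Equilibrium for time-inconsistent mean field games: A systematic analysis by entropy regularization,'' arXiv:2605.14363, 2026.
\bibitem{lwy} Z. Liang, S. Wang, and X. Yu, ``Mean field competition of optimal switching: The vanishing entropy regularization approach,'' arXiv:2605.29892, 2026.
\bibitem{ch} J.-R. Chazottes and M. Hochman, ``On the zero-temperature limit of Gibbs states,'' \emph{Commun. Math. Phys.}, vol.~297, 2010.
\bibitem{gst} L. Gayral, M. Sablik, and S. Taati, ``Characterisation of the set of ground states of uniformly chaotic finite-range lattice models,'' arXiv preprint, 2023.
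\bibitem{gwozdz} M. Gwozdz, ``Entropic optimal transport need not select a zero-temperature limit,'' arXiv:2607.16881, 2026.
\bibitem{dm} T. D. Drivas and A. A. Mailybaev, ``\,`Life after death' in ordinary differential equations with a non-Lipschitz singularity,'' \emph{Nonlinearity}, vol.~34, 2021.
\bibitem{de} L. Dieci and C. Elia, ``Piecewise smooth systems near a co-dimension 2 discontinuity manifold: Can one say what should happen?'' \emph{Discrete Contin. Dyn. Syst. Ser. S}, vol.~9, 2016.
\bibitem{gh} N. Guglielmi and E. Hairer, ``Solutions leaving a codimension-2 sliding,'' \emph{Nonlinear Dyn.}, vol.~88, 2017.
\bibitem{harsanyi} J. C. Harsanyi, ``Oddness of the number of equilibrium points: A new proof,'' \emph{Int. J. Game Theory}, vol.~2, 1973.
\bibitem{hsv} J. Hofbauer, S. Sorin, and Y. Viossat, ``Time average replicator and best-reply dynamics,'' \emph{Math. Oper. Res.}, vol.~34, 2009.
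\bibitem{afp} G. P. Andrade, R. Frongillo, and G. Piliouras, ``No-regret learning in games is Turing complete,'' arXiv:2202.11871, 2022.
\bibitem{bp} O. Bournez and A. Pouly, ``A universal ordinary differential equation,'' \emph{Log. Methods Comput. Sci.}, vol.~16, 2020, arXiv:1702.08328.
\bibitem{anosov} D. V. Anosov, ``On stability of equilibrium states of relay systems,'' \emph{Avtomat. i Telemekh.}, vol.~20, 1959.
\bibitem{browder} F. E. Browder, ``On continuity of fixed points under deformations of continuous mappings,'' \emph{Summa Brasil. Math.}, vol.~4, 1960.
\bibitem{wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, 1996.
\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
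\end{thebibliography}
\end{document}
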